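# A critical number of scales in the homogenization of optimal control problems on perforated domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an optimal control problem in a domain of $\mathbb R^N$ perforated periodically on $n\ge2$ separated scales, where holes of different scales may overlap. We ask for which $n$ the problem is uniformly well posed. For smooth convex holes of positive curvature the answer is $n\le N$. In that case we prove a Sobolev inequality, uniform in the scales, in which the dimension is replaced by $N+n-1$. We show that this number cannot be lowered, and we deduce the convergence of costs and optimal controls. If $n>N$, the domain is disconnected for all small values of the parameter, whatever the shape of the smooth holes. For positively curved holes, power-law scales and sources bounded below by a positive constant, the optimal cost is then unbounded even if the enclosed cavities are discarded.

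**Keywords.** Reiterated homogenization; optimal control; perforated domains; Sobolev inequality.

## 1. Introduction

Let $N\ge2$ and $n\ge2$, let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain and let $Y=[0,1]^N$. Let $T_1,\dots,T_n\subset(0,1)^N$ be closures of non-empty open sets with $C^1$ boundary. We are given scales $a_j=a_j(\varepsilon)\in(0,1]$ which are *separated*, i.e.

$$a_1\to0,\qquad a_{j+1}/a_j\to0\quad\text{as }\varepsilon\to0. \tag{1.1}$$

The *holes of generation* $j$ are the sets $a_j(i+T_j)$, $i\in\mathbb Z^N$. The *cells* of that generation are the cubes $a_j(i+Y)$, and their boundaries form its *grid*. We write $D_\varepsilon$ for the complement in $\mathbb R^N$ of all the holes, and set

$$\Omega_\varepsilon=\Omega\cap D_\varepsilon,\qquad V_\varepsilon=\{u\in H^1(D_\varepsilon):u=0\text{ outside }\Omega\}.$$

Let $A$ and $B$ be uniformly positive definite matrices with entries in $L^\infty(\Omega,C_\#(Y^n))$, with $B$ symmetric; the subscript $\#$ indicates periodicity. Put $[\phi]_\varepsilon(x)=\phi(x,x/a_1,\dots,x/a_n)$, $A_\varepsilon=[A]_\varepsilon$ and $B_\varepsilon=[B]_\varepsilon$. Fix $f\in L^2(\Omega)$, $\gamma>0$ and a non-empty closed interval $I\subset\mathbb R$. A control is a function $\theta\in L^2(\Omega_\varepsilon)$ with values in $I$. Its state $u_\varepsilon\in V_\varepsilon$ solves

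$$\int_{\Omega_\varepsilon}A_\varepsilon\nabla u_\varepsilon\cdot\nabla v\,dx=\int_{\Omega_\varepsilon}(f+\theta)v\,dx\quad\text{for all }v\in V_\varepsilon, \tag{1.2}$$

and one minimizes

$$J_\varepsilon(\theta)=\frac12\int_{\Omega_\varepsilon}B_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx+\frac\gamma2\int_{\Omega_\varepsilon}\theta^2\,dx. \tag{1.3}$$

Control problems of this kind on perforated domains go back to Kesavan and Saint Jean Paulin [12]. Kesavan and Rajesh [11, §5] computed the limit of the quadratic functional for $n$ scales, using the multi-scale convergence of Allaire and Briane [2]. They assume that $\Omega_\varepsilon$ is connected, that the scales are well separated and that the correctors are regular, and they quote as known that the states are bounded in $L^2$. (They also impose the Dirichlet condition on the holes cut by $\partial\Omega$. This affects neither our Sobolev inequality nor our counterexamples.)

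The $L^2$ bound would be immediate if (1.2) had a zero-order term. Without one it amounts to a uniform Poincaré inequality. For one scale this is classical [3, 5]. For several scales the holes cut each other at arbitrary angles, and the available results do not apply. The iterated homogenization of Damlamian and Donato [6, 7] rests on bounded extension operators or on control of Poincaré–Wirtinger constants, as in John domains. Mackay, Tyson and Wildrick [13] and Eriksson-Bique and Gong [8] prove Poincaré inequalities with holes on many scales, but these holes are separated relative to their size. Following Zhikov, Bonhomme, Duerinckx and Gloria [4, Lemma 1.8] allow strictly convex inclusions to come arbitrarily close, provided they are disjoint and neighbours have comparable size.

We therefore ask how many scales such a domain can carry. The answer is $N$, under the hypothesis

**(H)** each $T_j$ is convex, with $C^2$ boundary of positive principal curvatures.

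If (H) holds and $n\le N$, then $D_\varepsilon$ is connected for small $\varepsilon$, and

$$\|u\|_{q,\Omega_\varepsilon}\le C\|\nabla u\|_{p,\Omega_\varepsilon},\qquad \frac1q=\frac1p-\frac1d,\qquad d=N+n-1,\quad 1<p<d, \tag{1.4}$$

for $u\in W^{1,p}(D_\varepsilon)$ vanishing outside $\Omega$, with $C$ independent of $\varepsilon$ (Theorem 3.2). Here $\|\cdot\|_{p,E}$ is the norm of $L^p(E)$. The exponent $q$ is optimal already for scales that are powers of $\varepsilon$ (Theorem 5.3). Each additional scale thus costs exactly one dimension: for $N=3$ and $p=2$, the exponent $6$ becomes $4$ with two scales and $10/3$ with three. In §4 we deduce the homogenization of (1.2)–(1.3) for $n\le N$, assuming only (H) and (1.1).

If $n>N$, then $\Omega_\varepsilon$ is disconnected for all small $\varepsilon$, with or without (H) (Theorem 5.1). So for smooth holes interior to their cells, the connectedness assumption of [11] cannot be met when $n>N$. Discarding the cavities does not help. Under (H), for power-law scales and $f+\inf I\ge1$, the optimal cost on the principal component is unbounded on every interval $[\varepsilon,2\varepsilon]$ with $\varepsilon$ small (Theorem 5.2).

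The threshold reflects the classical fact that $N+1$ convex sets are needed to enclose a region of $\mathbb R^N$. Most of the work lies in making this fact quantitative, uniformly over all degenerate positions of the holes.

## 2. Geometry of the perforated domain

In §§2–4 we assume (H). We also assume that $a_{j+1}\le\delta a_j$ for a sufficiently small $\delta$ depending only on $N$ and the $T_j$. The constants $c,C$ do not depend on the scales. We write $D_k$ for the complement of the holes of generations at most $k$, so that $D_0=\mathbb R^N$ and $D_n=D_\varepsilon$.

Take the square of the gauge of $T_j$ about an interior point, subtract $1$, and multiply by a large constant. This gives a uniformly convex $C^{1,1}$ function $g_j$ with $T_j=\{g_j\le0\}$. For a hole $K=a_j(i+T_j)$ put

$$h_K(x)=a_j^2\,g_j(x/a_j-i),\qquad \ell_K(x;y)=h_K(x)+\nabla h_K(x)\cdot(y-x).$$

There is $\Lambda\ge1$ such that, for all holes and all $x,y$,

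$$|y-x|^2\le h_K(y)-\ell_K(x;y)\le\Lambda|y-x|^2,\qquad|\nabla h_K(x)-\nabla h_K(y)|\le\Lambda|x-y|. \tag{2.1}$$

Fix $\sigma\in(0,1)$ such that each set $\{g_j\le\sigma\}$ lies in $Y$, at distance more than $\sigma$ from $\partial Y$.

**DEFINITION 2.1**

For $r\ge0$, let $D_k[r]$ be the set of points $x$ such that $h_K(x)>r^2$ for all holes $K$ of generation at most $k$. For $r>0$ and $z\in D_k$, let $P(z,r)$ be the set of $y\in B(z,r)$ such that $\ell_K(z;y)>0$ for all these holes. □

By (2.1), $P(z,r)$ is a convex subset of $D_k$. If $r\le\sigma a_k$, the enlarged holes $\{h_K\le r^2\}$ of generation $j\le k$ stay more than $\sigma a_j$ away from their grid. Hence in $\overline B(x,\sigma a_k)$ only one hole of each generation matters, namely the one in a cell containing $x$. When $x$ is fixed we denote the corresponding functions by $h_1,\dots,h_k$.

**Lemma 2.1.** *Let $p_1,\dots,p_l\in\mathbb R^N$ and $t\ge0$. The set $\{e\in S^{N-1}:p_j\cdot e\ge-t\text{ for all }j\}$ is non-empty if $l\le N$, and path connected if $l\le N-1$.*

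*Proof.* For the first assertion, take $e$ orthogonal to $p_1,\dots,p_{l-1}$ and choose its sign. If $l\le N-1$, take a unit vector $w$ orthogonal to all the $p_j$. Every point of the set is joined within the set to $w$ or $-w$ by an arc of a great circle, along which the component orthogonal to $w$ shrinks. The first assertion, applied in $w^\perp$, gives a half circle in the set from $w$ to $-w$. □

In particular, if $k\le N$ and $x\in D_k$, there is a unit vector $e$ with $\nabla h_j(x)\cdot e\ge0$ for all $j\le k$. By (2.1),

$$x+re\in D_k[r]\quad\text{for }0<r\le\sigma a_k. \tag{2.2}$$

The next lemma lets a path go around the holes of a new generation.

**Lemma 2.2.** *Let $\mathcal F$ be a locally finite family of closed convex sets. Let a closed convex obstacle be given in the interior of each cell of generation $k$. Let $\Gamma$ be a path which avoids the members of $\mathcal F$ and whose ends lie outside the obstacles. Suppose that each cell of generation $k$ meets at most $N-1$ members of $\mathcal F$. Then the ends of $\Gamma$ are joined by a path which avoids $\mathcal F$ and the obstacles, and stays within $Na_k$ of $\Gamma$.*

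*Proof.* The part of $\Gamma$ lying in the obstacles is covered by finitely many subarcs, each in the interior of one cell and with ends outside its obstacle. Consider such an arc $y(s)$, $0\le s\le1$, in a cell $Q$ with obstacle $F_0$. Let $F_1,\dots,F_l$ be the members of $\mathcal F$ meeting $Q$. Let $p_j(y)$ be $y$ minus its projection on $F_j$. If $y\notin F_j$ and $p_j(y)\cdot e\ge0$, then the ray $y+\mathbb R_+e$ misses $F_j$.

The set

$$\mathcal E=\{(s,e)\in[0,1]\times S^{N-1}:p_j(y(s))\cdot e\ge0\text{ for }1\le j\le l\}$$

is compact. By Lemma 2.1 its fibres over $[0,1]$ are non-empty and connected, so $\mathcal E$ is connected. Send $(s,e)$ to the point where the ray $y(s)+\mathbb R_+e$ leaves $Q$. This map is continuous, and its image is a connected subset of $\partial Q$ avoiding $F_0,\dots,F_l$.

Since $l+1\le N$, for $s=0$ and $s=1$ we can choose $e$ so that $p_0(y(s))\cdot e\ge0$ as well. Adding the two corresponding segments gives a connected subset of $Q$ which contains $y(0)$ and $y(1)$ and avoids all the $F_j$. A small open neighbourhood of this set contains the required detour. □

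**Lemma 2.3.** *Let $0\le r\le\sigma a_k$, let $x,x'\in D_k[r]$ and put $\rho=|x-x'|$.*

(a) *If $k\le N-1$ and $4\Lambda\rho\le\sigma a_k$, then $x$ and $x'$ are joined by a path in $D_k[r]\cap\overline B(x,4\Lambda\rho)$.*

(b) *If $k\le N$, $\rho\le La_k$ and $\delta$ is small in terms of $L$, then they are joined by a path in $D_k[r]\cap B(x,C_La_k)$.*

*Proof.* (a) Choose unit vectors $e,e'$ with $\nabla h_j(x)\cdot e\ge0$ and $\nabla h_j(x')\cdot e'\ge0$ for $j\le k$. Both lie in the path connected set

$$S=\{v\in S^{N-1}:\nabla h_j(x)\cdot v\ge-\Lambda\rho\text{ for all }j\le k\}.$$

For $y\in[x,x']$, (2.1) gives $h_j(y)>r^2-\Lambda\rho^2$. Hence, for $v\in S$ and $s=3\Lambda\rho$,

$$h_j(y+sv)>r^2-\Lambda\rho^2-2\Lambda\rho s+s^2\ge r^2.$$

Go straight from $x$ to $x+se$, then along $x+sS$ to $x+se'$, then straight to $x'+se'$, and finally straight to $x'$.

(b) Join the points in $D_{k-1}[r]$ by (a), or by a segment if $k=1$. Apply Lemma 2.2 to the enlarged holes, with those of generations less than $k$ forming $\mathcal F$. A cell of generation $k$ meets at most one of these from each generation. □

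Put $\mu_k(x,r)=|D_k\cap B(x,r)|$. At points of $D_k[r]$, the domain is comparable in measure to a convex set.

**Lemma 2.4.** *If $z,z'\in D_k[r]$, $|z-z'|\le r/(4\Lambda)$ and $L\ge1$, then*

$$|P(z,r)\cap P(z',r)|\ge(4\Lambda L^2)^{-N}\mu_k(z,Lr).$$

*Proof.* Let $s=1/(4\Lambda L^2)$, $y\in D_k\cap B(z,Lr)$ and $y'=z+s(y-z)$. By (2.1), $\ell_K(z;y)>-\Lambda L^2r^2$. Therefore

$$h_K(y')\ge\ell_K(z;y')>(1-s)r^2-r^2/4\ge r^2/2.$$

Also $|y'-z'|<r/(2\Lambda)$, so $\ell_K(z';y')\ge h_K(y')-r^2/4>0$. Thus $y'$ lies in both $P(z,r)$ and $P(z',r)$. □

## 3. A uniform Sobolev inequality

Throughout this section $1\le k\le N$ and $R=N+2$.

**Lemma 3.1.** *For $x\in D_k$ and $r>0$,*

$$\mu_k(x,2r)\le C\mu_k(x,r),\qquad\mu_k(x,r)\ge c\min(r^{N+k-1},r^N). \tag{3.1}$$

*Moreover,*

$$\mu_{k-1}(x,Ra_k)\le C\mu_k(x,Ra_k)\quad\text{for }x\in D_{k-1}. \tag{3.2}$$

*Proof.* We use induction on $k$. The measure $\mu_0$ is Lebesgue measure.

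Let $r\le\sigma a_k$, and let $z=x+re/2\in D_k[r/2]$ be given by (2.2). Since $P(z,r/2)\subset D_k\cap B(x,r)$, Lemma 2.4 gives $\mu_k(x,Lr)\le C_L\mu_k(x,r)$ for each $L$. Next, $D_k$ contains all $y\in B(z,r/2)$ such that

$$\nabla h_1(z)\cdot(y-z)\ge0,\qquad|\nabla h_j(z)\cdot(y-z)|\le r^2/4\quad(2\le j\le k).$$

As $|\nabla h_j(z)|\le Ca_j\le C$, these points fill a volume at least $cr^{N-k+1}r^{2(k-1)}$. By monotonicity in $r$, (3.1) follows for $r\le2Ra_k$.

For (3.2), follow the ray given by (2.2) for $D_{k-1}$, or any ray if $k=1$. Within distance $Na_k$ it meets the grid of generation $k$ at a point $z\in D_{k-1}$. The ball $B(z,\sigma a_k)$ meets no hole of generation $k$. By the doubling property of $\mu_{k-1}$,

$$\mu_k(x,Ra_k)\ge\mu_{k-1}(z,\sigma a_k)\ge c\mu_{k-1}(x,Ra_k).$$

Finally let $r\ge2Ra_k$, and let $\{x_i\}$ be a maximal $2Ra_k$-separated subset of $D_{k-1}\cap B(x,r/2)$. Then

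$$\mu_{k-1}(x,r/2)\le\sum_i\mu_{k-1}(x_i,2Ra_k)\le C\sum_i\mu_k(x_i,Ra_k)\le C\mu_k(x,r).$$

So $\mu_k(x,r)$ and $\mu_{k-1}(x,r)$ are comparable, and (3.1) follows from the induction hypothesis. □

By Fubini's theorem and (3.1), for $\phi\ge0$,

$$\int_{D_k\cap B(x_0,r)}\frac1{\mu_k(x,s)}\int_{D_k\cap B(x,s)}\phi\,dy\,dx\le C\int_{D_k\cap B(x_0,r+s)}\phi\,dy. \tag{3.3}$$

Let $u$ be of class $W^{1,1}$ on each bounded open subset of $D_k$. We denote by $\langle u\rangle_{z,r}$ its mean over $P(z,r)$, and by $G(x,s)$ the mean of $|\nabla u|$ over $D_k\cap B(x,s)$. We shall use the inequality

$$\int_P|u-u_P|\le C\operatorname{diam}(P)\int_P|\nabla u|,$$

which holds on every bounded convex open set $P$ with an absolute constant [1]. Here $u_P$ is the mean over $P$.

**Lemma 3.2.** (a) *If $x\in D_k$ and $z,z'$ are joined by a path in $D_k[r]\cap B(x,Lr)$, then*

$$|\langle u\rangle_{z,r}-\langle u\rangle_{z',r}|\le C_L\,r\,G(x,(L+1)r).$$

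(b) *For almost every $x\in D_k$ and every $0<r\le\sigma a_k$, there is $z\in D_k[r]$ with $|z-x|=r$ and*

$$|u(x)-\langle u\rangle_{z,r}|\le C\int_0^{4r}G(x,s)\,ds.$$

*Proof.* (a) Take a shortest chain $z=z_0,\dots,z_J=z'$ of points of the path with steps at most $r/(4\Lambda)$. Non-consecutive points are more than $r/(4\Lambda)$ apart, so $J\le C_L$. The sets $P(z_i,r)$ lie in $D_k\cap B(x,(L+1)r)$. By Lemma 2.4, consecutive ones overlap in a set of measure at least $c_L\mu_k(x,(L+1)r)$. Apply the Poincaré inequality in each of them.

(b) Let $z(r)=x+re$ be given by (2.2). The set $P(z(r),r/2)$ contains a copy of $P(z(r),r)$ reduced by one half. By Lemma 2.4, the means of $u$ over these two sets differ by at most $CrG(x,2r)$. The segment from $z(r)$ to $z(r/2)$ lies in $D_k[r/2]$. Hence (a) and (3.1) give

$$|\langle u\rangle_{z(r),r}-\langle u\rangle_{z(r/2),r/2}|\le CrG(x,2r)\le C\int_{2r}^{4r}G(x,s)\,ds.$$

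Sum over the radii $2^{-i}r$. For small $r$ the set $P(z(r),r)$ is the whole ball, so the means tend to $u(x)$ at each Lebesgue point. □

**Theorem 3.1.** *Assume (H), and let $x_0\in D_k$ with $k\le N$. Then*

$$\inf_{t\in\mathbb R}\int_{D_k\cap B(x_0,r)}|u-t|\,dx\le Cr\int_{D_k\cap B(x_0,Cr)}|\nabla u|\,dx \tag{3.4}$$

*for all $r\ge a_k$. If $k<N$, this holds for all $r>0$.*

*Proof. Step 1.* Let $k<N$ and $r\le\sigma a_k/(16\Lambda)$. For $x\in D_k\cap B(x_0,r)$, the points $z$ of Lemma 3.2(b) lie in $D_k[r]\cap B(x_0,2r)$. By Lemmas 2.3(a) and 3.2(a), their means $\langle u\rangle_{z,r}$ all lie within $CrG(x_0,Cr)$ of one number $t$. Thus

$$|u(x)-t|\le C\int_0^{4r}G(x,s)\,ds+CrG(x_0,Cr).$$

Integrating in $x$ and using (3.3), we obtain (3.4).

*Step 2.* Let $k\le N$ and $r=La_k$, with $L=2N+2R$. Argue as in Step 1, using Lemma 3.2 with radius $\sigma a_k$ and Lemma 2.3(b). This gives (3.4) for this $r$, and hence for $\sigma a_k/(16\Lambda)\le r\le La_k$.

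*Step 3.* Let $r\ge a=a_k$. By induction, (3.4) holds in $D_{k-1}$ for all radii, since $k-1<N$. For $D_0$ it is the usual Poincaré inequality.

Let $\{\varphi_i\}_{i\in a\mathbb Z^N}$ be a smooth partition of unity with $\operatorname{supp}\varphi_i\subset B(i,Na)$ and $|\nabla\varphi_i|\le C/a$. If $B(i,Na)$ meets $D_{k-1}$, let $t_i$ be the mean of $u$ over $E_i=D_k\cap B(i,(N+R)a)$. Define $v=\sum t_i\varphi_i$ on $D_{k-1}$.

Fix $y\in D_{k-1}$, and consider the indices $i$ with $y\in B(i,Na)$. The sets $E_i$ contain $D_k\cap B(y,Ra)$, so $|E_i|\ge c\mu_{k-1}(y,Ra)$ by (3.2). They also lie in one ball of radius $La$ centred in $D_k$. Step 2 therefore bounds the differences of the $t_i$. Since $\sum\nabla\varphi_i=0$, we get

$$|\nabla v(y)|\le\frac C{\mu_{k-1}(y,Ca)}\int_{D_k\cap B(y,Ca)}|\nabla u|\,dx.$$

By (3.3) in $D_{k-1}$,

$$\int_{D_{k-1}\cap B(x_0,Cr)}|\nabla v|\le C\int_{D_k\cap B(x_0,C'r)}|\nabla u|.$$

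Summing the estimates of Step 2 for $\int_{E_i}|u-t_i|$ gives

$$\int_{D_k\cap B(x_0,r)}|u-v|\le Ca\int_{D_k\cap B(x_0,Cr)}|\nabla u|.$$

Now apply (3.4) to $v$ in $D_{k-1}$. □

**Theorem 3.2.** *Assume (H), $n\le N$ and $a_{j+1}\le\delta a_j$ for all $j<n$. Then $D_\varepsilon$ is connected. Let $d=N+n-1$, $1<p<d$ and $q=pd/(d-p)$. Every $u\in W^{1,p}(D_\varepsilon)$ vanishing outside $\Omega$ satisfies*

$$\|u\|_{q,\Omega_\varepsilon}\le C\|\nabla u\|_{p,\Omega_\varepsilon},$$

*where $C$ depends only on $N$, $p$, $\Omega$ and the $T_j$.*

*Proof.* To join two points of $D_\varepsilon$, apply Lemma 2.2 to the segment between them, for the generations $1,\dots,n$ in turn.

For the inequality we use the standard passage from Poincaré to Sobolev inequalities (cf. [9, 10]). Apply Lemma 3.2(b) with $r=\sigma a_n$. Then compare the means of $u$ over $P(z,\sigma a_n)$ and over the sets $D_n\cap B(x,2^ia_n)$, $i\ge1$, using Lemma 2.4, (3.1) and (3.4). These means tend to $0$ as $i\to\infty$. Hence

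$$|u(x)|\le C\int_0^\infty G(x,s)\,ds\quad\text{for almost every }x.$$

Let $M(x)=\sup_sG(x,s)$. The maximal theorem for doubling measures gives $\|M\|_p\le C\|\nabla u\|_p$. By (3.1) and Hölder's inequality,

$$G(x,s)\le Cs^{-d/p}\|\nabla u\|_p\quad(s\le1),\qquad G(x,s)\le Cs^{-N}\|\nabla u\|_p\quad(s\ge1).$$

For $s\le1$ we integrate the smaller of $M(x)$ and the first bound. This gives

$$|u(x)|\le CM(x)^{1-p/d}\|\nabla u\|_p^{p/d}+C\|\nabla u\|_p.$$

Raise this to the power $q$ and integrate over $\Omega_\varepsilon$. □

**COROLLARY 3.1**

*Under the same assumptions, (1.2) has a unique solution, and*

$$\|u_\varepsilon\|_{2d/(d-2),\Omega_\varepsilon}+\|\nabla u_\varepsilon\|_{2,\Omega_\varepsilon}\le C\|f+\theta\|_{2d/(d+2),\Omega_\varepsilon}.$$

*The functional (1.3) has a unique minimizer $\theta_\varepsilon^*$.* □

## 4. Convergence of cost functionals

In this section $n\le N$, and (H) and (1.1) hold. Let $\chi(y)$ be the characteristic function of $\prod_j(Y\setminus T_j)$, and let $\lambda=\int_{Y^n}\chi\,dy$. A tilde denotes extension by zero.

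We recall two results of [2], valid for separated scales.

- If $\phi\in L^1(\Omega,C_\#(Y^n))$, then $\int_\Omega[\phi]_\varepsilon\to\int_\Omega\int_{Y^n}\phi$.
- If $v_\varepsilon\rightharpoonup u$ in $H^1(\Omega)$, then for a subsequence there are functions $u_k\in L^2(\Omega\times Y^{k-1},H^1_\#(Y))$ such that, for all $\Phi\in L^2(\Omega,C_\#(Y^n))^N$,

$$\int_\Omega\nabla v_\varepsilon\cdot[\Phi]_\varepsilon\,dx\to\int_\Omega\int_{Y^n}\Xi\cdot\Phi\,dy\,dx,\qquad\Xi=\nabla u+\sum_{k=1}^n\nabla_{y_k}u_k. \tag{4.1}$$

Both remain true with a factor $\chi$ in the test function, because $\chi$ lies between continuous functions that are arbitrarily close in $L^2(Y^n)$.

The limit matrices are those of [2, 11]. Put $A^n=A$ and $B^n=B$. For $\xi\in\mathbb R^N$ let $\Pi_j\xi=\xi+\nabla_{y_j}w$, where $w$ is periodic in $y_j$ and solves

$$\operatorname{div}_{y_j}A^j(\xi+\nabla_{y_j}w)=0\quad\text{in }Y\setminus T_j,$$

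with zero conormal flux on $\partial T_j$. Then set

$$A^{j-1}=\int_{Y\setminus T_j}A^j\Pi_j\,dy_j,\qquad B^{j-1}=\int_{Y\setminus T_j}\Pi_j^TB^j\Pi_j\,dy_j.$$

We first extend functions across the holes, at the price of changing them on a small set.

**Lemma 4.1.** *Let $u_\varepsilon\in V_\varepsilon$ with $\|\nabla u_\varepsilon\|_{2,\Omega_\varepsilon}$ bounded. There are functions $v_\varepsilon$, bounded in $H^1(\mathbb R^N)$ and vanishing at distance more than $Ca_1$ from $\Omega$, such that $Z_\varepsilon=\{x\in\Omega_\varepsilon:v_\varepsilon\ne u_\varepsilon\}$ satisfies $|Z_\varepsilon|\to0$.*

*Proof.* Let $\eta_k=N(a_{k+1}+\dots+a_n)$. Let $O_k$ be the set of points at distance more than $\eta_k$ from all holes of generation at most $k$. Thus $O_n=D_\varepsilon$ and $O_0=\mathbb R^N$.

If a cell $Q$ of generation $k$ meets $O_{k-1}$, then $Q\cap O_k$ is $Q$ with the $\eta_k$-neighbourhood of its own hole removed. After rescaling, these domains are uniformly bi-Lipschitz images of $Y\setminus T_k$. So the extension of [5] applies in each of them and increases the $L^2$ norm of the gradient by at most a fixed factor.

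Extending in these cells and then restricting carries a function on $O_k$ to a function on $O_{k-1}$. Do this for $k=n,\dots,1$, starting from $u_\varepsilon$. The result equals $u_\varepsilon$ on $\bigcap_kO_k$, and $|\Omega_\varepsilon\setminus O_k|\le C\eta_k/a_k\to0$. □

**Theorem 4.1.** *Assume (H), (1.1) and $n\le N$. Let $u_\varepsilon$ solve (1.2) with $f+\theta$ replaced by $g_\varepsilon$, where $\tilde g_\varepsilon\rightharpoonup g$ in $L^2(\Omega)$. Let $u\in H^1_0(\Omega)$ solve $-\operatorname{div}(A^0\nabla u)=g$. Then*

$$\|u_\varepsilon-u\|_{2,\Omega_\varepsilon}\to0,\qquad\int_{\Omega_\varepsilon}B_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx\to\int_\Omega B^0\nabla u\cdot\nabla u\,dx.$$

*Proof.* By Corollary 3.1 we may apply Lemma 4.1. For a subsequence, $v_\varepsilon$ converges weakly in $H^1$ and strongly in $L^2$ to some $u\in H^1_0(\Omega)$, and (4.1) holds. Both $u_\varepsilon$ and $v_\varepsilon$ are bounded in $L^{2d/(d-2)}$, so

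$$\|u_\varepsilon-v_\varepsilon\|_{2,\Omega_\varepsilon}\le C|Z_\varepsilon|^{1/d}\to0.$$

Also $\nabla u_\varepsilon=\nabla v_\varepsilon$ almost everywhere outside $Z_\varepsilon$. Hence, for bounded $\Phi$,

$$\int_{\Omega_\varepsilon}\nabla u_\varepsilon\cdot[\Phi]_\varepsilon\,dx\to\int_\Omega\int_{Y^n}\chi\,\Xi\cdot\Phi\,dy\,dx.$$

Test the equation with $\phi(x)+\sum_ka_k[\phi_k]_\varepsilon$, where $\phi$ and $\phi_k(x,y_1,\dots,y_k)$ are smooth and compactly supported in $x$. In the limit,

$$\int_\Omega\int_{Y^n}\chi A\,\Xi\cdot\Big(\nabla\phi+\sum_k\nabla_{y_k}\phi_k\Big)\,dy\,dx=\int_\Omega g\phi\,dx. \tag{4.2}$$

Varying $\phi_n,\dots,\phi_1,\phi$ in this order, we find that $\Xi=\Pi_n\cdots\Pi_1\nabla u$ where $\chi=1$, and that $-\operatorname{div}(A^0\nabla u)=g$.

By density we may take $(u,u_1,\dots,u_n)$ as test function in (4.2). Thus

$$\int_{\Omega_\varepsilon}A_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon=\int_{\Omega_\varepsilon}g_\varepsilon u_\varepsilon\to\int_\Omega gu=\int_\Omega\int_{Y^n}\chi A\,\Xi\cdot\Xi.$$

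For any smooth field $\Phi$, expand the $A_\varepsilon$-energy of $\nabla u_\varepsilon-[\Phi]_\varepsilon$ and pass to the limit in each term. This gives

$$\limsup_{\varepsilon\to0}\|\nabla u_\varepsilon-[\Phi]_\varepsilon\|_{2,\Omega_\varepsilon}\le C\|\Xi-\Phi\|_{2,\Omega\times Y^n}.$$

Letting $\Phi\to\Xi$, we see that the $B_\varepsilon$-energies converge to

$$\int_\Omega\int_{Y^n}\chi B\,\Xi\cdot\Xi=\int_\Omega B^0\nabla u\cdot\nabla u.$$

The limits do not depend on the subsequence. □

**COROLLARY 4.1**

*Under the same assumptions, let $\theta^*$ minimize*

$$J_0(\theta)=\frac12\int_\Omega B^0\nabla u\cdot\nabla u\,dx+\frac{\gamma\lambda}2\int_\Omega\theta^2\,dx,\qquad-\operatorname{div}(A^0\nabla u)=\lambda(f+\theta),\quad u\in H^1_0(\Omega),$$

*among $\theta\in L^2(\Omega)$ with values in $I$. Then $J_\varepsilon(\theta^*_\varepsilon)\to J_0(\theta^*)$ and $\|\theta_\varepsilon^*-\theta^*\|_{2,\Omega_\varepsilon}\to0$.*

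*Proof.* By Theorem 4.1, $J_\varepsilon(\theta_\varepsilon^*)\le J_\varepsilon(\theta^*)\to J_0(\theta^*)$. So for a subsequence $\tilde\theta_\varepsilon^*\rightharpoonup\lambda\bar\theta$, where $\bar\theta$ has values in $I$. By Theorem 4.1 again,

$$J_\varepsilon(\theta_\varepsilon^*)=J_0(\bar\theta)+\frac\gamma2\|\theta_\varepsilon^*-\bar\theta\|^2_{2,\Omega_\varepsilon}+o(1).$$

Since $\theta^*$ is the unique minimizer of $J_0$, we get $\bar\theta=\theta^*$ and both conclusions. □

## 5. Cavities and optimality of the results

We now assume (1.1), and we assume (H) only where stated. Without (H), $\sigma>0$ is any number less than the distances from the $T_j$ to $\partial Y$.

The hyperplane $\{x_1=0\}$ lies in every grid, and hence in $D_\varepsilon$. We call the component $D_\varepsilon^\circ$ containing it the *principal component*. A vector is called *irrational* if its coordinates are linearly independent over $\mathbb Q$. By Kronecker's theorem and compactness, for such a vector and any $\eta>0$, all sufficiently long segments parallel to it are $\eta$-dense modulo $\mathbb Z^N$.

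**Lemma 5.1.** *Let $z\in\mathbb R^N\setminus\{0\}$ and $\rho>0$. The following hold for small $\varepsilon$.*

(a) *For $1\le m\le n$, a point $x_\varepsilon^0$ with $|x_\varepsilon^0-z|\le Ca_1$ is joined to the origin by a path which stays in a fixed ball and at distance at least $\sigma a_m/3$ from the holes of generation at most $m$.*

(b) *Every component of $D_\varepsilon$ other than $D_\varepsilon^\circ$ that meets $B(z,\rho)$ lies in $B(z,2\rho)$.*

*Proof.* Let $W_0$ be compact and convex, and let $W_j$ be the union of the cells of generation $j$ meeting $W_{j-1}$. For $j\le m$, the boundary of $W_m$ lies within $\sqrt N(a_{j+1}+\dots+a_m)\le\sigma a_j/2$ of the grid of generation $j$. So it is at distance at least $\sigma a_m/2$ from the holes of generation at most $m$.

Let $\Sigma\subset\partial W_m$ be the boundary of the unbounded component of $\mathbb R^N\setminus W_m$. Since $W_m$ is compact and connected, $\Sigma$ is connected, by the unicoherence of $\mathbb R^N$. The set $\Sigma$ lies within $2Na_1$ of $W_0$. So does every connected set which meets $W_0$ and misses $\Sigma$.

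For (a), take $W_0=[0,z]$. Then $\Sigma$ meets both the ray $\{tz:t\ge1\}$ and the hyperplane $\{x_1=0\}$. Follow a path in a small neighbourhood of $\Sigma$ from the ray to the hyperplane, and continue in the hyperplane.

For (b), take $W_0=\overline B(z,\rho)$ and $m=n$. By (a), the unbounded set $D_\varepsilon^\circ$ meets $W_0$. Hence it meets $\Sigma$, and so contains it. The other components therefore miss $\Sigma$. □

The next lemma shows that holes of successive generations meet at almost any prescribed angles.

**Lemma 5.2.** *Let $m\ge0$ and $m+l\le n$. Let $\nu_1,\dots,\nu_l$ be linearly independent unit vectors, and let $w$ be an irrational vector orthogonal to $\nu_1,\dots,\nu_{l-1}$. Given points $x_\varepsilon^0$, there are, for small $\varepsilon$, holes $K_j$ of generation $m+j$ and points*

$$x_\varepsilon\in\partial K_1\cap\dots\cap\partial K_l,\qquad|x_\varepsilon-x_\varepsilon^0|\le Ca_{m+1},$$

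*at which the exterior normal to $K_j$ tends to $\nu_j$ for each $j$.*

*If also $w\perp\nu_l$ and $m+l<n$, we may arrange that $x_\varepsilon/a_{m+l+1}$ tends modulo $\mathbb Z^N$ to any given $b\in Y$.*

*Proof.* For $l=1$, use a point of $T_{m+1}$ at which $\nu_1\cdot y$ is largest.

Suppose the first assertion holds for $l$, and that $w\perp\nu_l$. In the variable $y=(x-x_\varepsilon)/a_{m+l+1}$, the hypersurfaces $\partial K_j$ converge locally in $C^1$ to the transversal hyperplanes $\nu_j^\perp$. By the implicit function theorem, every point of a fixed segment of $\mathbb Rw$ is within $o(1)$ of their intersection. Let the length of this segment tend to infinity sufficiently slowly. Kronecker's theorem then gives the second assertion, after a displacement of $x_\varepsilon$ which is $o(a_{m+l})$.

To pass from $l$ to $l+1$, choose $b\in\partial T_{m+l+1}$ with exterior normal $\nu_{l+1}$. By transversality, a further displacement of size $o(a_{m+l+1})$ puts the point on all $l+1$ boundaries. □

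**Theorem 5.1.** *Let $n>N$, let the scales satisfy (1.1), and let the $T_j$ have $C^1$ boundaries. For all small $\varepsilon$, the set $D_\varepsilon$ has a component of diameter $O(a_n)$ which is compactly contained in $\Omega$. In particular, $\Omega_\varepsilon$ is disconnected, and (1.2) has no solution if $f+\theta>0$.*

*Proof.* Choose an irrational $z\in\Omega$ and put $e=z/|z|$. Choose a ball $B(b,2\rho)\subset T_n$, and a length $L$ such that every segment of length $L$ parallel to $e$ meets $\mathbb Z^N+B(b,\rho/2)$.

Next choose a simplicial cone

$$\mathcal C=\{y:\nu_j\cdot y>0\text{ for }1\le j\le N\}$$

containing $e$, whose edge orthogonal to $\nu_1,\dots,\nu_{N-1}$ is irrational. Take it so narrow that $y\cdot e\ge0$ on $\overline{\mathcal C}$, and that the points of $\overline{\mathcal C}$ with $y\cdot e\le L+N+2$ lie within $\rho/2$ of the axis $\mathbb Re$.

Put $m=n-N-1$. Take $x_\varepsilon^0$ from Lemma 5.1(a), or $x_\varepsilon^0=z$ if $m=0$, and apply Lemma 5.2 with $l=N$. In the variable $y=(x-x_\varepsilon)/a_n$, the holes $K_j$ converge locally to the half spaces $\{\nu_j\cdot y\le0\}$. All other holes of generation less than $n$ recede to infinity.

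There is $t_1\in[N+2,L+N+2]$ such that $B(t_1e,3\rho/2)$ lies in a hole of generation $n$. Consider the cylinder

$$\{y:-1\le y\cdot e\le t_1,\ \operatorname{dist}(y,\mathbb Re)\le\rho\}.$$

Its top lies in that hole. The rest of its boundary lies in a fixed compact set disjoint from $\overline{\mathcal C}$, so it is covered by $K_1,\dots,K_N$ for small $\varepsilon$.

Inside the cylinder there is a point $y_0=t_0e$, with $1\le t_0\le N+1$, on the grid of generation $n$. This point lies in no hole. Its component $U$ is the required cavity. For the last assertion, take the characteristic function of $U$ as test function in (1.2). □

From now on we assume (H) and take the power-law scales used as the example in [11]:

$$a_j=\varepsilon^{\kappa_j},\qquad0<\kappa_1<\dots<\kappa_n. \tag{5.1}$$

We shall move the holes by varying $\varepsilon$ slightly. Let $K_1,\dots,K_l$ be given by Lemma 5.2, with $m+l=n-1$ and $x_\varepsilon\to z$. Put $\tau=a_n(\varepsilon)$ and $\varepsilon_s=\varepsilon\exp(s\tau)$. Passing from $\varepsilon$ to $\varepsilon_s$ dilates the holes of generation $j$ by the factor $\exp(\kappa_js\tau)$. We describe $D_{\varepsilon_s}$ in the variable $y$ defined by

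$$x=\exp(\kappa_ns\tau)(x_\varepsilon+\tau y).$$

In this variable the holes of generation $n$ do not move. Since

$$\exp((\kappa_n-\kappa_{m+j})s\tau)(x_\varepsilon+\tau y)=x_\varepsilon+\tau\big(y+(\kappa_n-\kappa_{m+j})sz+o(1)\big),$$

the dilated hole $K_j(s)$ converges, locally uniformly in $y$ and $s$, to the half space

$$H_j(s)=\{y:\nu_j\cdot y\le-s\beta_j\},\qquad\beta_j=(\kappa_n-\kappa_{m+j})\,\nu_j\cdot z. \tag{5.2}$$

**Theorem 5.2.** *Assume (H), (5.1) and $n>N$. Pose (1.2)–(1.3) with $D_\varepsilon$ replaced by $D_\varepsilon^\circ$, and denote the cost by $J_\varepsilon^\circ$. This problem is uniquely solvable for each small $\varepsilon$. However, if $f+\inf I\ge1$ almost everywhere, then*

$$\sup_{\varepsilon\le\varepsilon'\le2\varepsilon}\ \min J^\circ_{\varepsilon'}=+\infty\quad\text{for every small }\varepsilon.$$

*For any fixed constant control, the $L^2$ norms of the states are then also unbounded on $[\varepsilon,2\varepsilon]$.*

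*Proof. Step 1: solvability.* Let $X_\varepsilon=\{x:h_K(x)\ge0\text{ for all }K\}$. Call $x_0\in X_\varepsilon$ *regular* if some vector $e$ satisfies $\nabla h_K(x_0)\cdot e>0$ for all holes $K$ containing $x_0$. Near a regular point, $D_\varepsilon$ is a whole ball or the epigraph of a Lipschitz function, and $X_\varepsilon$ is its closure.

If $x_0$ is not regular, a convex combination of these gradients vanishes. By (2.1), $x_0$ is then the only common point of the holes containing it. So every bounded set contains only finitely many singular points.

Near a singular point $x_0$, all the holes present are convex and contain $x_0$. Thus $D_\varepsilon$ is locally preserved by moving radially away from $x_0$. Let $v\in H^1(D_\varepsilon)$ be supported near $x_0$. Integration by parts along rays gives

$$\int_{D_\varepsilon}\frac{v^2}{|x-x_0|}\,dx\le\frac2{N-1}\int_{D_\varepsilon}|v||\nabla v|\,dx.$$

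Together with Rellich's theorem at regular points, this shows that $V_\varepsilon$ embeds compactly in $L^2$. Since $D_\varepsilon^\circ$ is connected and unbounded, the usual contradiction argument gives a Poincaré inequality on it, with a constant depending on $\varepsilon$. Solvability follows.

*Step 2: opening the cavity.* Use the construction of Theorem 5.1, where $\beta_j>0$ for all $j$. Fix $S$ with $S\beta_j>3N$ for all $j$, and let $x(s)$ be the point with coordinate $y_0$. By (5.2), for small $\varepsilon$ we have $x(s)\in D_{\varepsilon_s}$ for $0\le s\le S$. Moreover, $x(S)$ is more than $2Na_n$ away from all holes of generation less than $n$.

We claim that $x(S)\in D^\circ_{\varepsilon_S}$. Join $x(S)$ to $x_\varepsilon^0$ by a segment, and continue to the origin along the path of Lemma 5.1(a), or along a segment if $m=0$. If $m\ge1$, this path stays at least $\sigma a_m/4$ away from the holes of generation at most $m$ for the parameter $\varepsilon_S$.

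Enlarge the holes of the $N$ generations $m+1,\dots,n-1$ to their closed $2Na_n$-neighbourhoods. Apply Lemma 2.2 to these generations in turn, each time letting $\mathcal F$ consist of the enlarged holes already treated. Then apply it to generation $n$, with $\mathcal F$ empty. The last change moves the path by at most $Na_n$, and all the changes together move it by $O(a_{m+1})$. The final path therefore avoids every hole, which proves the claim.

*Step 3: a narrow neck.* The set $\mathcal S=\{s\in[0,S]:x(s)\in D^\circ_{\varepsilon_s}\}$ is relatively open. It contains $S$ but not $0$. Hence $s_*=\inf\mathcal S$ does not belong to $\mathcal S$. Let $U$ be the component of $x(s_*)$ in $D_{\varepsilon_{s_*}}$, and write $X=X_{\varepsilon_{s_*}}$. By Lemma 5.1(b), $\overline U\subset\Omega$. Fix a closed ball $\mathcal B\subset U$ centred at $x(s_*)$.

Let $\eta>0$. Points have zero capacity when $N\ge2$. So there is $\zeta\in C_c^\infty(\mathbb R^N)$, with $0\le\zeta\le1$ and $\|\zeta\|_{H^1}\le\eta$, which equals $1$ near the singular points of $X$ in $\overline\Omega$.

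The compact set $\overline U\cap\operatorname{supp}(1-\zeta)$ consists of regular points, near which $X$ coincides with $\overline U$. Choose $\psi\in C_c^\infty(\Omega)$, with $0\le\psi\le1$, which equals $1$ near this set and whose support misses $X\setminus\overline U$. Put $\varphi=(1-\zeta)\psi$.

The compact set $\operatorname{supp}(1-\zeta)\cap\operatorname{supp}\nabla\psi$ misses $X$. It is therefore covered by the interiors of the holes, and this remains true for $s$ near $s_*$. For $s\in\mathcal S$ near $s_*$, and for $\eta$ small, we thus have

$$\|\nabla\varphi\|_{2,D_{\varepsilon_s}}\le\eta,\qquad\mathcal B\subset D^\circ_{\varepsilon_s},\qquad\int_{\mathcal B}\varphi\,dx\ge|\mathcal B|/2.$$

Test the state equation with $\varphi\ge0$. For every control we obtain

$$|\mathcal B|/2\le C\eta\,\|\nabla u_{\varepsilon_s}\|_2.$$

As $\eta$ is arbitrary and $\varepsilon_s\in[\varepsilon,2\varepsilon]$, the optimal cost is unbounded. The assertion about the states follows from $c\|\nabla u\|_2^2\le\|f+\theta\|_2\|u\|_2$. □

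Finally we show that the results of §3 cannot be improved.

**Theorem 5.3.** *Assume (H), (5.1) and $2\le n\le N$. There are arbitrarily small $\varepsilon$ for which the following hold.*

(a) *For $1<p<d$ and $q>pd/(d-p)$, the inequality of Theorem 3.2 fails for every constant $C$.*

(b) *If $n=N$, then (3.4), with $k=N$ and $r>0$ unrestricted, fails for every constant $C$.*

*Proof.* Let $w$ be irrational. Let $\nu_1,\dots,\nu_n$ be unit vectors forming a regular simplex centred at $0$ in an $(n-1)$-dimensional subspace of $w^\perp$. Thus $\sum_j\nu_j=0$, and any $n-1$ of them are independent. With $m=0$ in (5.2), choose $z\in\Omega$ such that $\omega=\sum_{j<n}\beta_j\ne0$.

Apply Lemma 5.2 with $l=n-1$ and $x_\varepsilon^0=z$, taking for $b$ the point of $\partial T_n$ with normal $\nu_n$. In the variable $y$, a hole $K_n$ of generation $n$ converges to $T_n-b$. This set lies in $\{\nu_n\cdot y\le0\}$ and meets $\nu_n^\perp$ only at $0$.

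On $\bigcap_{j<n}H_j(s)$ we have $\nu_n\cdot y\ge s\omega$. So the $n$ limit sets have no common point if $s\omega>0$, and have only the origin in common if $s=0$. If $s\omega<0$ and $|s|$ is small, they have a common interior point. Indeed, take $y=sv$, where $\nu_j\cdot v=-\beta_j+\omega/n$ for $j<n$, so that $\nu_n\cdot v=\omega/n$.

Let $h_j^s$ be the function associated with $K_j(s)$. The continuous function $s\mapsto\min_x\max_jh_j^s(x)$ therefore has a zero $s_\varepsilon$, with $s_\varepsilon\to0$ as $\varepsilon\to0$. Let $x_*$ be the corresponding minimum point, and drop $s_\varepsilon$ from the notation.

The point $x_*$ lies in all the $K_j$, so its $y$ coordinate tends to $0$. Hence the directions of the $\nabla h_j(x_*)$ tend to the $\nu_j$, and any $n-1$ of these gradients are independent for small $\varepsilon$. By minimality, a convex combination of the gradients of those $h_j$ which vanish at $x_*$ is zero. All $n$ gradients must occur in it, so

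$$h_j(x_*)=0\quad(1\le j\le n),\qquad\sum_jt_j\nabla h_j(x_*)=0\quad\text{with all }t_j>0.$$

For $x\in D_\varepsilon$, (2.1) gives $\nabla h_j(x_*)\cdot(x-x_*)>-\Lambda|x-x_*|^2$. By the linear relation above,

$$|\nabla h_j(x_*)\cdot(x-x_*)|\le C_\varepsilon|x-x_*|^2\quad(1\le j\le n). \tag{5.3}$$

The gradients span a space of dimension $n-1$, so $|D_\varepsilon\cap B(x_*,r)|\le C_\varepsilon r^d$.

Let $e$ be a unit vector orthogonal to the gradients. Then $x_*\pm te\in D_\varepsilon$ for small $t>0$. Hence (3.1) gives $|D_\varepsilon\cap B(x_*,r)|\ge cr^d$ for small $r$. The function $u=(2r-|x-x_*|)_+$ thus satisfies

$$\|u\|_q\ge cr^{1+d/q},\qquad\|\nabla u\|_p\le C_\varepsilon r^{d/p}.$$

Letting $r\to0$ proves (a).

If $n=N$, the gradients span $e^\perp$. By (5.3), $(x-x_*)\cdot e$ does not vanish on $D_\varepsilon$ near $x_*$. Its sign is locally constant there and takes both values in $B(x_*+te,2t)$. For small $t$ this contradicts (3.4), which proves (b). □

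*Remark 5.1.* (1) For the values of $\varepsilon$ in Theorem 5.3, $H^1(\Omega_\varepsilon)$ has no bounded extension operator to $H^1(\mathbb R^N)$. Such an operator would give (1.4) for $p=2$ with a larger exponent $q$. So the exceptional set in Lemma 4.1 cannot be dispensed with.

(2) Some hypothesis on the shapes is needed when $n\le N$. Suppose that $n=2$ and that $T_2$ has a dent, i.e. a $C^2$ boundary point at which all principal curvatures are negative. A suitable half space closes this dent into a cavity, and so do all nearby half spaces. Lemma 5.2 with $l=1$ then produces cavities for all small $\varepsilon$, in every dimension.

(3) We do not know whether a uniform Poincaré inequality holds for $n\le N$ when the holes are merely smooth and convex. Nor does Theorem 5.2 exclude convergence of the costs on the principal component, for $n>N$, along suitably chosen values of $\varepsilon$. □
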